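# Square-Root Public Keys for Quadratic Functional Encryption, and Their Optimality in Maurer's Generic Group Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic functional encryption lets a server evaluate the first layers of a neural network on an encrypted input of dimension $n$. To our knowledge, every pairing-based scheme with $O(n)$-size ciphertexts either publishes $\Omega(n)$ group elements or obtains them by hashing into the group. We determine how many are needed in Maurer's generic bilinear group model, which has no such hash function. We first give an adaptively secure scheme with an $O(\sqrt n)$-size public key and $O(n)$-size ciphertexts and functional keys. We then prove a matching lower bound: with $P\ge 6$ group elements allowed in the public key, the optimal number in a ciphertext is $\Theta(n+n^2/P^2)$. In particular, the model admits no unbounded scheme with linear-size ciphertexts. Last, we show that shortening the public key forces longer functional keys: if these have a constant number of group elements, then $P=\Omega(n/\log p)$, where $p$ is the group order.

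## 1 Introduction

Functional encryption (FE) [3] lets the holder of a key for a function $q$ learn the value of $q$ on encrypted data, and nothing more. Ryffel, Dufour-Sans, Gay, Bach and Pointcheval [12] use FE for quadratic forms to evaluate a network with one layer of square activations. Their scheme has $2n$ group elements in the public key, $4n+1$ in a ciphertext and one in a functional key. They analyze it in Maurer's generic group model [10].

Other quadratic schemes with linear-size ciphertexts [1, 4, 5, 18] also have public keys of linear size. A constant-size public key can be obtained by encrypting all products $x_iy_j$ with unbounded inner-product FE [16], but ciphertexts then have size $\Theta(n^2)$. Tomida [15] achieves a constant-size public key and linear-size ciphertexts together, using a random oracle that hashes into the groups. We ask what the pairing alone can achieve.

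### 1.1 Use cases

**Many recipients.** In the encrypted email filtering proposed in [12], a sender needs the public key of each recipient. With a linear-size key, fetching it costs about as much as sending a ciphertext.

**Inputs of unknown length.** A scheme is *unbounded* if its public key does not depend on $n$. This is needed when the input size is not known at setup.

### 1.2 Our contributions

Let $P$, $N$ and $L$ be the numbers of group elements in the public key, a ciphertext and a functional key. We prove three results, all in Maurer's model.

- We construct a family of schemes with $N=O(n+n^2/P^2)$ and $L=O(1+n^2/P^2)$ (Theorem 3.1).
- Every secure scheme satisfies $N+1=\Omega(n+n^2/(P+1)^2)$ (Theorem 4.1). Our ciphertexts are therefore optimal up to a constant factor along the whole trade-off.
- Every secure scheme satisfies $(L+1)(P+L+1)^2=\Omega(n^2/\log^2p)$ (Theorem 4.3). Our functional keys are therefore optimal up to a factor $O(\log^2p)$ when $P\ge n^{2/3}$.

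| Scheme | $P$ | $N$ | $L$ |
|---|---|---|---|
| Baltico et al. [1], generic scheme | $2n+1$ | $4n+2$ | $2$ |
| Gong–Qian [5], Wee [18] | $\Theta(n)$ | $\Theta(n)$ | $O(1)$ |
| Tomida–Takashima [16] on all products | $O(1)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Ours, block length $\ell$ | $2\ell+4$ | $4n+3\lceil n/\ell\rceil^2+1$ | $3\lceil n/\ell\rceil^2+1$ |
| Ours, $n=\ell^2$ | $2\sqrt n+4$ | $7n+1$ | $3n+1$ |

*Table 1: Quadratic FE without hashing into the group. The schemes of [5, 16, 18] are proved secure under standard assumptions.*

Earlier lower bounds for FE concern random oracles [6], groups without a pairing [7], or a class of lattice schemes [14]. Our attacks learn relations between hidden exponents from self-generated ciphertexts, as do the attacks on identity-based encryption in [11, 13, 19]. The additional difficulty here is that a decryptor can pair a ciphertext with itself. A direct dimension count then gives only $N=\Omega(n)$ and says nothing about the public key.

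## 2 Background Knowledge

### 2.1 Functional Encryption

Messages are pairs $(x,y)$ of integer vectors of dimension $n$, and functions are forms $q(x,y)=\sum_{i,j}q_{ij}x_iy_j$. The dimension, entries and coefficients are bounded by a polynomial in the security parameter $\lambda$.

A scheme has four polynomial-time algorithms. $\mathsf{SetUp}$ outputs $(\mathsf{pk},\mathsf{msk})$, the stateless $\mathsf{KeyGen}(\mathsf{msk},q)$ outputs $\mathsf{dk}_q$, and $\mathsf{Enc}(\mathsf{pk},(x,y))$ outputs $\mathsf{ct}$. The scheme is *correct* if $\mathsf{Dec}(\mathsf{pk},\mathsf{dk}_q,\mathsf{ct})=q(x,y)$ except with negligible probability, uniformly over $q,x,y$. We take $\mathsf{Dec}$ to be deterministic, since its coins can be stored in the key.

### 2.2 Generic bilinear groups

Let $\mathbb G_1,\mathbb G_2,\mathbb G_T$ be asymmetric pairing groups of prime order $p\ge2^\lambda$, with $\log p$ polynomial in $\lambda$. Logarithms are in base 2. We write $[u]_i=g_i^u$, so the pairing maps $[u]_1,[v]_2$ to $[uv]_T$.

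In Maurer's model, algorithms hold group elements through opaque handles. Starting from the generators and their inputs, they can form linear combinations with known coefficients, compute pairings, and test whether an exponent is zero. There is no other oracle.

In a *generic scheme*, all four algorithms work this way. Each of $\mathsf{pk},\mathsf{ct},\mathsf{dk}_q$ consists of a bit string and a list of group elements, with a format fixed by $\lambda$ and $n$. The sizes $P,N,L$ count neither the generators nor the bit strings.

### 2.3 Indistinguishability and security

In the IND-CPA game, the adversary receives $\mathsf{pk}$, chooses two messages, and receives an encryption of a random one of them. At any time it may request keys, provided that every requested function agrees on the two messages. Its advantage is its probability of identifying the message, minus $1/2$.

A generic scheme is *secure* if all adversaries making polynomially many group and key queries have negligible advantage. As usual in generic security proofs, local computation is free.

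## 3 Our Scheme with a Short Public Key

The scheme of [12] masks $x_iy_j$ with $\gamma s_it_j$, which takes one public element per coordinate. We reuse two short vectors $s,t\in\mathbb F_p^\ell$ across $k=\lceil n/\ell\rceil$ blocks, and rescale them independently in each block.

Identify $[n]$ with a subset of $[k]\times[\ell]$, writing $i=(I,i')$ and $j=(J,j')$. The masks are $u_i=\gamma_Is_{i'}$ and $v_j=\delta_Jt_{j'}$. For a pair of blocks $\beta=(I,J)$, let $q_\beta$ be the corresponding block of $q$, and let $m_\beta=\gamma_I\delta_J$. Then

$$q(u,v)=\sum_\beta m_\beta\,q_\beta(s,t).$$

Removing the mask is thus an inner product of dimension $k^2$, which we compute with four more public elements. We identify the pairs $\beta$ with distinct elements of $\mathbb F_p$ and put $h_\beta=h_0+\beta h_1$.

> **SetUp.** Sample $s,t\in\mathbb F_p^\ell$ and $h_0,h_1,w,\eta\in\mathbb F_p$, which form $\mathsf{msk}$. Publish
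> $$\mathsf{pk}=([s]_1,[t]_2,[h_0]_1,[h_1]_1,[w]_1,[\eta]_1).$$
>
> **Enc.** Sample $W\in\mathrm{GL}_2(\mathbb F_p)$, $\gamma,\delta\in\mathbb F_p^k$, and scalars $z$ and $(r_\beta)_\beta$. Define
> $$a_i=W^{-\top}\binom{x_i}{u_i},\quad b_j=W\binom{y_j}{-v_j},\quad c_\beta=m_\beta+r_\beta\eta,\quad d_\beta=zw+m_\beta h_\beta.$$
> Output $[z]_1$ and all $[a_i]_1,[b_j]_2,[r_\beta]_1,[c_\beta]_1,[d_\beta]_1$.
>
> **KeyGen.** Sample scalars $(\rho_\beta)_\beta$. Define $f_\beta=q_\beta(s,t)+\rho_\beta h_\beta$ and $e=w\sum_\beta\rho_\beta$. Output $q$, $[e]_2$ and all $[\rho_\beta]_2,[f_\beta]_2,[\eta f_\beta]_2$.
>
> **Dec.** Search the range of possible outputs for the discrete logarithm of
> $$\Big[\sum_{i,j}q_{ij}\,a_i^\top b_j+ze+\sum_\beta\big(c_\beta f_\beta-r_\beta\cdot\eta f_\beta-d_\beta\rho_\beta\big)\Big]_T.$$

*Figure 1: The scheme with block length $\ell$. All sampling is uniform.*

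**Theorem 3.1 (Security, correctness and size).** *For every $1\le\ell\le n$, the scheme of Figure 1:*

- *is IND-CPA secure in Maurer's model, where an adversary making $Q$ zero tests has advantage at most $(8Q+2)/p$;*
- *is perfectly correct;*
- *has $P=2\ell+4$, $N=4n+3k^2+1$ and $L=3k^2+1$.*

The proof is in Appendix A. For the images of [12], with $n=784$ and $\ell=28$, the public key has 60 elements instead of 1568. Ciphertexts have 5489 elements instead of 3137, and functional keys have 2353 instead of one. Each functional-key element costs a pairing at decryption.

**Origin of the components.** The vectors $a_i,b_j$ follow [12]. Removing a mask with inner-product FE appears in [4, 8, 18], and tensor-structured secrets appear in [8]. The tags $h_\beta$ come from [2] and are used as in unbounded schemes [9, 16].

**Why both sides of the inner product are hidden.** Wang, Kong and Gu [17] found an attack on the scheme of [12], so we do not rely on its security theorem. One can see a problem directly. Keys $[s_1t_1]_2$ and $[s_2t_1]_2$ let their holder test whether $s_2t_1a_1-s_1t_1a_2=0$. This reveals whether $x_1=x_2=0$, even when $y=0$. In Figure 1, $\rho_\beta$ prevents such cancellations against the $a_i$, and $r_\beta$ prevents them against the $b_j$.

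## 4 Limits on Shortening the Public Key

Throughout this section, $n=n(\lambda)\ge5$ is polynomially bounded, $\lambda$ is sufficiently large, and $c>0$ is an absolute constant. The two theorems need the scheme to support only $x,y\in\{0,1\}^n$ and coefficients in $\{-1,0,1\}$.

### 4.1 The cost in ciphertext size

**Theorem 4.1.** *Every correct and secure generic scheme for quadratic forms satisfies*

$$(N+1)(P+1)^2\ge cn^2\qquad\text{and}\qquad N+1\ge cn.$$

*This holds even if the adversary must fix its messages and key queries before setup.*

The proof is in Appendix B, and its idea is as follows. A decryption test has a part that pairs the ciphertext with itself, and a part that is affine in the ciphertext. Only the second part uses the group elements of the key. Given enough other keys, the affine part of a missing key's test is a linear combination of theirs, so it can be eliminated.

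The coefficients of this combination depend on secret exponents. We therefore choose a combination that works for $O(P^2)$ possible public keys at once. Its validity then follows from relations that the adversary knows, so the adversary can search for it offline. This imposes $O(NP^2)$ linear constraints, and quadratic forms supply $\Omega(n^2)$ suitable keys.

Taking $n$ to be a large enough power of $\lambda$ rules out unbounded generic schemes with ciphertexts of size $n^{2-\epsilon}\,\mathrm{poly}(\lambda)$, for every fixed $\epsilon>0$. Thus the random oracle in [15] cannot be replaced by generic group operations.

The trade-off extends to higher degrees, which arise when several square activations are composed.

**Corollary 4.2.** *Fix an even $d\ge2$. For polynomials of degree at most $d$ in $n$ variables, the least ciphertext size of a correct and secure generic scheme with at most $P\ge6$ public-key elements is $\Theta_d(n^{d/2}+n^d/P^2)$.*

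### 4.2 The cost in functional-key size

**Theorem 4.3.** *Every correct and secure generic scheme for quadratic forms satisfies*

$$(L+1)(P+L+1)^2\ge cn^2/\log^2p,$$

*whatever its ciphertext size.*

The proof, in Appendix C, is a compression argument. The adversary finds a short description of the relations that make a key useful. If this description is shorter than a random quadratic form, the same group elements must also reveal a monomial that the form does not contain.

In particular, $L=O(1)$ forces $P+1=\Omega(n/\log p)$. Moreover, the least possible value of $P+L$ is $n^{2/3}$ up to a factor $O(\log^{2/3}p)$, and our scheme attains $O(n^{2/3})$ with $\ell=\lceil n^{2/3}\rceil$.

## 5 Conclusion

In Maurer's model, $\Theta(\sqrt n)$ public group elements are necessary and sufficient for quadratic FE with linear-size ciphertexts. Our lower bounds do not cover schemes that use the bit representation of group elements (see [19] for the distinction), additional oracles, or additional computational assumptions. We leave open the optimal functional-key size for $P<n^{2/3}$, and whether our trade-off can be reached under a standard assumption.

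## A Proof of Theorem 3.1

### A.1 Correctness and size

Every ciphertext exponent is an affine function of the public-key exponents in the same group, with coefficients known to the encryptor. So $\mathsf{Enc}$ can be run from $\mathsf{pk}$.

We have $a_i^\top b_j=x_iy_j-u_iv_j$ and

$$c_\beta f_\beta-r_\beta\eta f_\beta-d_\beta\rho_\beta=m_\beta q_\beta(s,t)-zw\rho_\beta.$$

Summing over $\beta$ gives $q(u,v)-ze$, so the exponent computed by $\mathsf{Dec}$ is $q(x,y)$. The sizes can be read from Figure 1.

### A.2 Security

Treat all random scalars, including the entries of $W$, as indeterminates. A superscript $\kappa$ indexes the key queries. Let $\mathcal L_1$ be the span of the $\mathbb G_1$ exponents other than the $a_i$, and $\mathcal L_2$ the span of the $\mathbb G_2$ exponents other than the $b_j$:

$$\mathcal L_1=\langle1,s_{i'},h_0,h_1,w,\eta,z,r_\beta,c_\beta,d_\beta\rangle,\qquad \mathcal L_2=\langle1,t_{j'},e^\kappa,\rho^\kappa_\beta,f^\kappa_\beta,\eta f^\kappa_\beta\rangle.$$

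Every zero test has the form

$$\sum_ia_i^\top g_i+\sum_j(g'_j)^\top b_j+\Big(\sum_{i,j}a_i^\top C_{ij}b_j+\Psi\Big),\tag{1}$$

where $g_i\in\mathcal L_2^2$, $g'_j\in\mathcal L_1^2$, $C_{ij}\in\mathbb F_p^{2\times2}$, and $\Psi$ is a linear combination of products of a listed generator of $\mathcal L_1$ with one of $\mathcal L_2$.

**Lemma A.1 (Symbolic security).** *Suppose that all queried forms agree on two messages. If (1) vanishes identically for one of them, it does so for the other.*

*Proof.* The three parts of (1) are homogeneous in $W$ of degrees $-1$, $1$ and $0$, so each vanishes. We use repeatedly that $h_\beta$ and $h_{\beta'}$ are linearly independent when $\beta\ne\beta'$.

**Degree $-1$.** The four entries of $W^{-1}$ are linearly independent over the field generated by the other indeterminates. Hence $\sum_iu_ig_i=0$. Consider either coordinate of this identity. The part of $g_i$ that involves the variables $\rho$ is

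$$\sum_{\kappa,\beta}\big(\alpha_{\kappa\beta}h_\beta+\alpha'_{\kappa\beta}\eta h_\beta+\alpha''_{\kappa\beta}+\alpha_\kappa w\big)\rho^\kappa_\beta,$$

where the scalars are the coefficients of $f^\kappa_\beta,\eta f^\kappa_\beta,\rho^\kappa_\beta,e^\kappa$ in $g_i$. This part contains neither $\gamma$ nor $s$, while the $u_i$ are distinct monomials in $\gamma,s$. It therefore vanishes for each $i$, and so do all these scalars. Now $g_i$ is affine in $t$, and the same argument gives $g_i=0$.

**Degree $1$.** Similarly, $\sum_jv_jg'_j=0$. Fix a coordinate and a position $j'$. Since $\mathcal L_1$ does not involve $t$, we obtain $\sum_J\delta_Jg'_J=0$, where $g'_J\in\mathcal L_1$ is that coordinate of $g'_{(J,j')}$, or zero if the index is unused.

The monomials $\delta_Jr_\beta$ and $\delta_Jr_\beta\eta$ show that $r_\beta$ and $c_\beta$ have coefficient zero in $g'_J$. Let $\alpha_{J,\beta}$ be the coefficient of $d_\beta$. For $J\ne J'$, the coefficient of $\gamma_I\delta_J\delta_{J'}$ is

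$$\alpha_{J,(I,J')}h_{(I,J')}+\alpha_{J',(I,J)}h_{(I,J)},$$

and that of $\gamma_I\delta_J^2$ is $\alpha_{J,(I,J)}h_{(I,J)}$. Thus every $\alpha_{J,\beta}$ is zero. What remains of $g'_J$ does not involve $\delta$, so $g'_J=0$.

**Degree $0$.** The coefficient of $u_iv_j$ in the double sum is $-(W^{-1}C_{ij}W)_{22}$. It must be constant, because $\Psi$ does not involve $W$. If $C_{ij}$ is not scalar, choose a nonzero vector $\omega$ that is not an eigenvector. The matrix $W$ with columns $C_{ij}\omega-\theta\omega$ and $\omega$ gives $(W^{-1}C_{ij}W)_{22}=\theta$, for any $\theta$. This is a contradiction, so each $C_{ij}$ is scalar. These scalars define a form $C$ with

$$C(x,y)-C(u,v)+\Psi=0.\tag{2}$$

Let $\alpha^\kappa_{\beta\beta'}$, $\mu^\kappa_{\beta\beta'}$ and $\nu^\kappa$ be the coefficients in $\Psi$ of $c_\beta f^\kappa_{\beta'}$, $d_\beta\rho^\kappa_{\beta'}$ and $ze^\kappa$. We compare three kinds of monomials in (2).

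1. The monomials $m_\beta\rho^\kappa_{\beta'}h_0$ and $m_\beta\rho^\kappa_{\beta'}h_1$ occur only in the first two products. They give $\alpha^\kappa_{\beta\beta'}h_{\beta'}+\mu^\kappa_{\beta\beta'}h_\beta=0$. So both coefficients vanish for $\beta\ne\beta'$, and $\mu^\kappa_{\beta\beta}=-\alpha^\kappa_{\beta\beta}$.
2. The monomial $zw\rho^\kappa_{\beta'}$ gives $\nu^\kappa+\sum_\beta\mu^\kappa_{\beta\beta'}=0$. So $\alpha^\kappa_{\beta\beta}=\nu^\kappa$ for every $\beta$.
3. In $\Psi$, the monomials $m_\beta s_{i'}t_{j'}$ occur only in the products $c_\beta f^\kappa_{\beta'}$. So $C_\beta=\sum_\kappa\nu^\kappa q^\kappa_\beta$.

Thus $C=\sum_\kappa\nu^\kappa q^\kappa$ takes the same value on both messages, and (2) holds for both. Since all $g_i$ and $g'_j$ are zero, the lemma follows. ∎

Consider the game in which a test is answered "zero" exactly when it vanishes identically. By Lemma A.1, the adversary's view in this game is independent of the challenge bit, even with adaptive queries. It is also independent of the sampled scalars.

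Sampling $W$ among all matrices changes its distribution by at most $2/p$. After multiplication by $\det W$, each test is a polynomial of degree at most 8. By the Schwartz–Zippel lemma, the real and symbolic games differ with probability at most $(8Q+2)/p$. This proves Theorem 3.1. ∎

## B Proof of Theorem 4.1

The notation of Figure 1 is not used from here on.

### B.1 Tests as polynomials

Let $\mathbf a\in\mathbb F_p^P$, $\mathbf k\in\mathbb F_p^L$ and $\mathbf c\in\mathbb F_p^N$ be the exponents of the public key, a functional key and a ciphertext. Let $\mathbf A,\mathbf K,\mathbf C$ be corresponding formal variables.

For a list of variables, let $\mathcal P(\cdot)$ be the span of $1$, the variables, and the products of a $\mathbb G_1$ variable with a $\mathbb G_2$ variable. Anyone holding the group elements can test whether a polynomial in this space vanishes at their exponents. If it does, we call it a *true relation*.

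Each test of $\mathsf{Dec}$ is a polynomial $T\in\mathcal P(\mathbf A,\mathbf K,\mathbf C)$, determined by the input bit strings and the previous answers. We split it as

$$T=F_T(\mathbf C)+H_T(\mathbf A,\mathbf K;\mathbf C),$$

where $F_T$ collects the products of two ciphertext variables. Then $H_T$ is affine in $\mathbf C$. When we run $\mathsf{Dec}$ with other bits or answers, we stop it at its usual time bound.

Someone who runs $\mathsf{Enc}$ to produce a ciphertext $\chi$ knows polynomials $\mathbf C_\chi(\mathbf A)$ with $\mathbf c=\mathbf C_\chi(\mathbf a)$. Those for $\mathbb G_1$ and $\mathbb G_2$ are affine in the variables of the same group. Substituting them for $\mathbf C$ therefore maps $T$ into $\mathcal P(\mathbf A,\mathbf K)$, and $F_T$ into $\mathcal P(\mathbf A)$.

Put

$$n'=\lfloor(n-1)/2\rfloor,\qquad m=(n')^2,\qquad M=\lfloor m/2\rfloor,\qquad D=\tbinom{P+2}{2}\ge\dim\mathcal P(\mathbf A).$$

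Suppose that $\varepsilon:=(N+1)D/M\le1/12$. We give an attack with advantage at least $1/16-\mathrm{negl}(\lambda)$, which proves the first inequality of the theorem.

### B.2 Keys and messages

Enumerate the monomials $x_iy_j$ with $i,j\in[n']$ as $\mu_1,\dots,\mu_m$, and the monomials $x_{n'+i}y_{n'+j}$ as $\nu_1,\dots,\nu_m$. Define

$$q_{u',v'}=\mu_{u'}-\nu_{v'}+x_ny_n.$$

Choose a random ordering of $[m]$ and a uniform length in $\{M+1,\dots,2M\}$. Let $U$ be the set of entries in the prefix of that length, and let $u$ be its last entry. Choose $(V,v)$ independently in the same way. Put

$$S_0=\{u\}\times V,\qquad S_1=U\times\{v\},\qquad *=(u,v).$$

The message $\xi_0$ sets the two variables of $\mu_u$ to 1. The message $\xi_1$ sets $x_n$, $y_n$ and the two variables of $\nu_v$ to 1. All other entries are 0. Then

$$q_{u',v'}(\xi_0)=\mathbf 1[u'=u],\qquad q_{u',v'}(\xi_1)=\mathbf 1[v'\ne v].$$

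The messages agree on every form indexed by $(S_0\cup S_1)\setminus\{*\}$, and the adversary requests these keys. The missing form satisfies $q_*(\xi_b)=1-b$.

For $b=0,1$, the adversary also generates a training set $X_b$ of $r$ independent encryptions of $\xi_b$, with $r$ fixed in B.5. It decrypts them with all its keys.

For the analysis, imagine that keys for all $m^2$ forms were generated in advance. We will use the following symmetry. Given the setup, all keys, $u$ and $X_0$, the ordering and length defining $(V,v)$ are still uniform, because $\xi_0$ depends only on $u$. The same holds for $(U,u)$ given the setup, all keys, $v$ and $X_1$.

### B.3 Alternative public keys

Fix $b$. Call $\mathbf a'\in\mathbb F_p^P$ *compatible* with $\kappa\in S_b$ if there is a witness $\mathbf k'\in\mathbb F_p^L$ such that

$$T(\mathbf a',\mathbf k',\mathbf C_\chi(\mathbf a'))=0$$

for every $\chi\in X_b$ and every test $T$ that vanishes when key $\kappa$ decrypts $\chi$.

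For $S\subseteq S_b$, let $I_b(S)\subseteq\mathcal P(\mathbf A)$ be the space of polynomials that vanish at every point compatible with all of $S$. It grows with $S$. It consists of true relations, since $\mathbf a$ is compatible with every key. The adversary can compute $I_b(S_b\setminus\{*\})$ without further queries.

Along the random ordering, this space grows at most $D$ times. The prefix length is uniform among $M$ values, so

$$\Pr\big[I_b(S_b\setminus\{*\})\ne I_b(S_b)\big]\le D/M\le\varepsilon.\tag{3}$$

Choose points $\mathbf a_{b,1},\dots,\mathbf a_{b,D}$ compatible with all of $S_b$, with repetitions allowed, such that a polynomial of $\mathcal P(\mathbf A)$ vanishing at all of them lies in $I_b(S_b)$. We can take $\mathbf a_{b,1}=\mathbf a$: evaluation at $\mathbf a$ is a nonzero functional, so it extends to a basis of the span of the evaluations at compatible points.

Choose witnesses $\mathbf k_{b,l,\kappa}$ for all $l\le D$ and $\kappa\in S_b$, using the real exponents when $l=1$. Make all these choices by a fixed rule from the setup, $X_b$, and the unordered set $S_b$ with its keys. Given these data, $*$ is uniform in $S_b$.

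Define the *fingerprint* of a test $T$ made with key $\kappa\in S_b$ as

$$\theta_b(T)=\big(H_T(\mathbf a_{b,l},\mathbf k_{b,l,\kappa};\,\cdot\,)\big)_{l\le D}\in\mathbb F_p^{(N+1)D}.$$

Call $\kappa$ *essential* for $\chi\in X_b$ if one of its vanishing tests on $\chi$ has a fingerprint outside the span of the fingerprints of the vanishing tests of $S_b\setminus\{\kappa\}$ on $\chi$. Choosing one such fingerprint for each essential key gives linearly independent vectors. So at most $(N+1)D$ keys are essential for $\chi$, and $*$ is one of them with probability at most $\varepsilon$.

By (3) and Markov's inequality, the following event has probability at least $1-6\varepsilon-\mathrm{negl}(\lambda)\ge1/2-\mathrm{negl}(\lambda)$.

**Event $\mathsf{Good}$.** For both $b$, we have $I_b(S_b\setminus\{*\})=I_b(S_b)$. Key $*$ is essential for at most a quarter of the training ciphertexts, and it decrypts all of them correctly.

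### B.4 Decrypting without the missing key

The *correct advice* consists of the bit string of key $*$ and all the points and witnesses above. Its length $\Lambda$ is polynomial and does not depend on $r$. Any string of this format defines fingerprints, and hence the following distinguisher on a ciphertext.

1. Decrypt with all held keys, and record the tests that vanish.
2. Run $\mathsf{Dec}$ formally, with the advised bit string for key $*$. When it makes a test $T$, try for each $b$ to write
$$\theta_b(T)=\sum_{T'}\alpha_{T'}\theta_b(T'),$$
where $T'$ ranges over the recorded tests of $S_b\setminus\{*\}$. If this is possible, take the first solution in a fixed order and test
$$G=F_T-\sum_{T'}\alpha_{T'}F_{T'}$$
on the ciphertext. Answer "zero" to $\mathsf{Dec}$ exactly when at least one such $G$ vanishes.
3. Guess $0$ if $\mathsf{Dec}$ outputs 1, and guess $1$ otherwise.

This uses no group element of key $*$. For a training ciphertext $\chi$ and a space $I\subseteq\mathcal P(\mathbf A)$, the *offline run* replaces the test of $G$ by the condition $G(\mathbf C_\chi(\mathbf A))\in I$. It needs no new queries.

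**Lemma B.1.** *Assume $\mathsf{Good}$, and let $I$ be a space of true relations containing both spaces $I_b(S_b\setminus\{*\})$. With the correct advice, the offline run errs on at most a quarter of the training ciphertexts.*

*Proof.* Let $\chi\in X_b$ be a ciphertext for which $*$ is not essential. We show by induction that every answer agrees with the real decryption of $\chi$ by key $*$.

Suppose that side $b'$ produces a polynomial $G$ for the current test $T$. Fix $l$, and write $\mathbf a'=\mathbf a_{b',l}$ and $\mathbf c'=\mathbf C_\chi(\mathbf a')$. The affine parts cancel, so

$$G(\mathbf c')=T(\mathbf a',\mathbf k_{b',l,*},\mathbf c')-\sum_{T'}\alpha_{T'}\,T'(\mathbf a',\mathbf k_{b',l,\kappa(T')},\mathbf c'),\tag{4}$$

where $\kappa(T')$ is the key that made $T'$.

For $l=1$, all recorded tests vanish, so $G(\mathbf c)$ is the real value of $T$. If that value is nonzero, neither side produces a member of $I$, and the answer is correct.

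If that value is zero, side $b$ does produce a polynomial $G$, because $*$ is not essential. By compatibility, every term on the right of (4) vanishes for $b'=b$ and every $l$. Hence $G(\mathbf C_\chi(\mathbf A))\in I_b(S_b)\subseteq I$, and the answer is again correct. ∎

### B.5 Finding useful advice

The adversary starts with $I=I_0(S_0\setminus\{*\})+I_1(S_1\setminus\{*\})$. It searches exhaustively for advice with offline training error at most $1/4$, and guesses at random if there is none. It then runs the distinguisher with this advice on the training set, using real queries.

If a real answer differs from the offline one, the first difference exhibits a true relation outside $I$. The adversary adds it to $I$ and searches again. This happens at most $D$ times. If no answer differs, it applies the distinguisher to the challenge.

By Lemma B.1, under $\mathsf{Good}$ the search always ends with advice whose real training error is at most $1/4$.

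Given the setup, keys and messages, the real distinguishers form a family of at most $2^\Lambda$ functions of the ciphertext, independent of the training set. Take $r$ to be a sufficiently large constant times $\Lambda+\lambda$. By Hoeffding's inequality and a union bound, except with negligible probability every one of them has true error within $1/8$ of its training error.

So whenever advice is found, it succeeds with probability at least $5/8$. The advantage is at least $1/16-\mathrm{negl}(\lambda)$, and the number of queries is polynomial. Security therefore requires $12(N+1)D>M$.

For the second inequality, repeat the argument using only the real exponents, with the fingerprint $\theta_b(T)=T(\mathbf a,\mathbf k_\kappa,\cdot)\in\mathcal P(\mathbf C)$. If it lies in the span of the recorded fingerprints, then $T$ vanishes on the ciphertext and $G$ is the zero polynomial. Lemma B.1 thus holds with $I=\{0\}$, and (3) is not needed. These fingerprints have dimension at most $\binom{N+2}2$, so security requires $12\binom{N+2}2>M$. Since $M=\Omega(n^2)$, both inequalities follow. ∎

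### B.6 Proof of Corollary 4.2

For the upper bound, apply Theorem 3.1 with $x=y$ equal to the vector of all monomials of degree at most $d/2$, and take the largest block length allowed by $P$.

For the lower bound, let the $\mu_u$ and $\nu_v$ be the multilinear monomials of degree $d$ in two disjoint sets of $\lfloor n/2\rfloor$ variables. Replace $x_ny_n$ by the constant 1. Let $\xi_0$ and $\xi_1$ be the indicator vectors of the variables of $\mu_u$ and $\nu_v$. The values in B.2 are unchanged, so the proof applies with $m=\binom{\lfloor n/2\rfloor}{d}$. ∎

## C Proof of Theorem 4.3

We keep the description of tests from B.1. Put $n'=\lfloor n/2\rfloor$ and $E=\binom{P+L+2}2\ge\dim\mathcal P(\mathbf A,\mathbf K)$. We give an attack when

$$P\log p<n'\qquad\text{and}\qquad(L+2)E\log p\le(n')^2/2.\tag{5}$$

The failure of either inequality implies the bound in the theorem.

### C.1 Keys and messages

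The attack has at most $n'$ stages. In stage $\tau$, the adversary draws a uniform matrix $f^\tau\in\{0,1\}^{n'\times n'}$ and requests a key for

$$q^\tau=\sum_{i,j\le n'}f^\tau_{ij}x_iy_j-x_ny_{n'+\tau}.$$

For $i,j\le n'$, let $\xi^\tau_{ij}$ be the message with $x_n=x_i=y_j=1$, with $y_{n'+\sigma}=f^\sigma_{ij}$ for $\sigma<\tau$, and with zeros elsewhere. It does not depend on $f^\tau$. All earlier forms vanish on it, and $q^\tau(\xi^\tau_{ij})=f^\tau_{ij}$. So $(0,\xi^\tau_{ij})$ is a legal challenge in stage $\tau$ whenever $f^\tau_{ij}=0$.

### C.2 The attack

The adversary maintains a set $\mathcal A$ containing $\mathbf a$, initially $\mathbb F_p^P$. For subspaces $R,\bar R\subseteq\mathcal P(\mathbf A,\mathbf K)$, let $B(R,\bar R)$ be the set of $\mathbf a'\in\mathcal A$ for which some $(\mathbf a',\mathbf k')$ is a common zero of $R$ but not of $\bar R$.

There are at most $p^{2E^2}$ pairs of subspaces. By a union bound over random choices, some pool $\Pi\subseteq\mathcal A$ of at most $\lceil2E^2\log p\rceil+1$ points meets every set $B(R,\bar R)$ of size at least $|\mathcal A|/2$. For large $\lambda$, we have $|\Pi|\le p$.

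Stage $\tau$ proceeds as follows.

1. **Prepare.** Fix such a pool. Generate $r$ encryptions of the zero message and $r$ of each $\xi^\tau_{ij}$.

2. **Collect relations.** Draw $f^\tau$, obtain its key, and decrypt the training ciphertexts. View each test as a member of $\mathcal P(\mathbf A,\mathbf K)$, and let $R$ be the span of those that vanish.

3. **Compress.** Set $\bar R=\mathcal P(\mathbf A,\mathbf K)$. While $|B(R,\bar R)|\ge|\mathcal A|/2$, pick a common zero $(\mathbf a',\mathbf k')$ of $R$, with $\mathbf a'\in\Pi$, that is not a common zero of $\bar R$. Replace $\bar R$ by its subspace vanishing at that point. This takes at most $E$ steps and preserves $R\subseteq\bar R$.

4. **Check.** Test a basis of $\bar R$ on the real public key and functional key. If some polynomial does not vanish, then $\mathbf a\in B(R,\bar R)$, since $R$ consists of true relations. In that case, replace $\mathcal A$ by $B(R,\bar R)$ and start the next stage.

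5. **Search.** Now $\bar R$ consists of true relations. For a bit string $\zeta$, run $\mathsf{Dec}$ offline with $\zeta$ as the key's bit string, answering tests by membership in $\bar R$. Call $(i,j)$ *exposed* if some $\zeta$ gives output 0 on all training encryptions of zero, and output 1 on all those of $\xi^\tau_{ij}$. Choose an exposed pair with $f^\tau_{ij}=0$, together with such a $\zeta$. If there is none, give up and guess at random.

6. **Verify.** Repeat these decryptions with real queries, using $\zeta$ and the group elements of the key for $q^\tau$. If an answer differs, the first difference is a true relation outside $\bar R$. Add it to $R$ and return to step 3. Otherwise, submit the challenge $(0,\xi^\tau_{ij})$, decrypt it in the same way, and output the result.

### C.3 Analysis

**Number of queries.** Each return to step 3 increases $\dim R$, so there are at most $E$ returns per stage. Each change of stage more than halves $\mathcal A$, which always contains $\mathbf a$. By (5), there are fewer than $n'$ such changes. The attack thus stays within $n'$ stages and makes polynomially many queries.

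**Probability of giving up.** Except with negligible probability, all decryptions in step 2 are correct. In step 5, the space $\bar R$ contains $R$ and consists of true relations, so the key's own bit string reproduces these decryptions offline. Every pair with $f^\tau_{ij}=1$ is therefore exposed. The adversary gives up only if the exposed set is exactly the support of $f^\tau$.

Condition on everything that precedes the choice of $f^\tau$. The exposed set is then a function of $\bar R$ alone. In turn, $\bar R$ is specified by at most $E$ points of $\Pi\times\mathbb F_p^L$. The number of possible exposed sets is at most

$$(|\Pi|p^L+1)^E\le p^{(L+2)E}\le2^{(n')^2/2}.$$

Since $f^\tau$ is uniform among $2^{(n')^2}$ matrices, the probability of giving up in any of the stages is at most $n'2^{-(n')^2/2}+\mathrm{negl}(\lambda)\le1/2+\mathrm{negl}(\lambda)$. Here we used $n'\ge2$.

**Success on the challenge.** Given the earlier stages, the training ciphertexts of stage $\tau$ are independent of its key. Fix that key, a string $\zeta$ and a pair $(i,j)$. If the resulting real distinguisher errs with probability more than $1/4$ on one of the two messages, it passes step 6 with probability at most $(3/4)^r$.

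Take $r$ to be a sufficiently large constant times $\lambda$ plus the length of $\zeta$. A union bound over stages, pairs and strings shows that, except with negligible probability, any distinguisher that passes step 6 succeeds with probability at least $3/4$.

The advantage is at least $1/8-\mathrm{negl}(\lambda)$. A secure scheme therefore violates (5) for all sufficiently large $\lambda$. ∎
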